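\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\def\F{\mathbb F_2}
\def\var{\operatorname{var}}
\def\spn{\operatorname{span}}
\def\ob{{\bar b}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
{\theoremstyle{definition}\newtheorem{remark}{Remark}}

\begin{document}
\title{Learning monotone read-twice formulas\\ (without finding the formula)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown Boolean formula, in which every variable occurs at most twice, is to be learned from membership and equivalence queries. It has been known since the early 1990s that the problem is easy with one occurrence per variable and cryptographically hard with three. With two occurrences, polynomial algorithms were known for formulas of depth two. Here a deterministic polynomial-time algorithm is given for monotone read-twice formulas of arbitrary depth, and, more generally, for all unate functions that have a read-twice formula over $\{\wedge,\vee,\neg\}$. The algorithm does not reconstruct a formula: its hypotheses are circuits that perform linear algebra on the minterms and maxterms seen so far. It is also shown that if parity gates are allowed, then read-twice formulas are as hard to learn as arbitrary formulas. This settles the read-twice problem for the monotone basis and for the full binary basis. For non-unate functions over $\{\wedge,\vee,\neg\}$ it remains open.
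\end{abstract}

\section{Introduction}
A learner that can run experiments is able to identify some rules that it could not learn from random examples. Boolean formulas are the classical testing ground for this phenomenon. A formula is {\em read-$k$} if each variable occurs in it at most $k$ times. Read-once formulas are hard to learn from random examples, under cryptographic assumptions \cite{KLPT,KV}, but Angluin, Hellerstein and Karpinski \cite{AHK} showed that they can be learned exactly, in polynomial time, from membership and equivalence queries. Angluin and Kharitonov \cite{AK} showed that read-thrice formulas stay hard even with these queries. The two results leave one case between them.

{\em Can read-twice formulas be learned in polynomial time from membership and equivalence queries?}

The answer is positive for formulas in disjunctive or conjunctive normal form \cite{AP,Hancock,PR}. For formulas of arbitrary depth, as far as we know, the question has stayed open even in the monotone case, that is, when the only gates are $\wedge$ and $\vee$.

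The algorithms for read-once formulas rebuild the formula from its behaviour at inputs where chosen variables affect the output. A second occurrence makes such inputs hard to find. Indeed, take any CNF $C$ and give each occurrence of a literal its own variable, obtaining a monotone read-once formula $\Psi$. Let $H$ be the monotone read-once formula saying that, for some variable of $C$, both a positive and a negative occurrence are switched on. Then, for a new variable $y$, the formula $(y\wedge\Psi)\vee H$ is monotone and read-twice, and its value depends on $y$ if and only if $C$ is satisfiable. So it is NP-hard to tell whether a variable matters, even with the formula in hand. Moreover, $H$ hides $\Psi$ from most queries, and in a deep formula subformulas may hide one another in this way at every level.

We therefore do not try to recover the formula. From each counterexample the learner extracts a minterm or a maxterm, and stores it as a vector of low-degree monomials. On a new input, linear combinations of the stored minterms are candidate proofs that the value is~1, and combinations of the stored maxterms are candidate proofs that it is~0. Spurious proofs may exist on either side. The two sides then eliminate each other's proofs in a linear number of stages, using rules that are themselves learned as linear subspaces.

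The argument has a combinatorial part and an algorithmic part. In the first, the formula is assumed known, and a game is constructed in which one player holds a minterm, the other holds a maxterm, and each can remember only one polynomial equation of constant degree. In the second, it is shown that the mere existence of this game bounds the number of mistakes of a learner that knows nothing about it.

\noindent{\bf The main results} are the following:
\begin{itemize}
\item a deterministic polynomial-time algorithm that exactly learns monotone read-twice formulas of any depth (Theorem~\ref{th:main});
\item its extension to all unate functions that have a read-twice formula over $\{\wedge,\vee,\neg\}$, the signs of the variables being unknown (Theorem~\ref{th:unate});
\item a reduction showing that, with parity gates, the conjunction of just two read-once formulas is as hard to learn as an arbitrary formula (Theorem~\ref{th:xor}).
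\end{itemize}
Two occurrences cannot be replaced by three in the first result (Proposition~\ref{th:three}). We do not settle the question for non-unate functions over $\{\wedge,\vee,\neg\}$. The degree of the polynomial in the running time is large, and no practical claims are made.

\noindent{\bf Related work.} The closest positive results are those on read-once formulas \cite{AHK} and on read-twice DNF \cite{AP,Hancock,PR}. Read-once formulas remain learnable with arbitrary gates of constant fan-in, parity included \cite{BHH}, so Theorem~\ref{th:xor} gives the exact threshold for the full binary basis. Any monotone function can be learned in time polynomial in the number of its minterms, or of its maxterms \cite{Angluin}, but both numbers can be exponential for the formulas considered here.

Several known ideas are used in the proofs. The game is a variant of the monotone game of Karchmer and Wigderson \cite{KW}; versions in which the players forget their history go back to Razborov \cite{Razborov}. The linear equations come from the fact that a minterm and a maxterm of a read-once formula meet in exactly one variable \cite{KLNSW}. Accepting an input when it supports a vector of a given subspace is the mechanism of span programs \cite{KWspan}. The way the subspaces are updated follows the closure algorithm for nested differences of Helmbold, Sloan and Warmuth \cite{HSW}. The reductions make copies of the variables, as in \cite{KLPT}, and test the copies for consistency, as in \cite{AK}.

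\noindent{\bf Organization.} Section~\ref{s:pre} contains the definitions. The game is constructed in Section~\ref{s:known}, and the learning algorithm is given and analysed in Section~\ref{s:unknown}. Section~\ref{s:beyond} treats unate functions and presents the impossibility results. Open questions are collected in Section~\ref{s:ext}.

\section{Set-up and preliminaries}\label{s:pre}
The target is a function $f:\{0,1\}^n\to\{0,1\}$. A {\em membership query} asks for the value $f(x)$. An {\em equivalence query} presents a Boolean circuit $h$; the reply is either that $h=f$, or an arbitrary counterexample $x$ with $h(x)\ne f(x)$.

\begin{definition}[Exact learning]
A class is exactly learnable in polynomial time if there is an algorithm that, given $n$ and both kinds of queries to any $f$ in the class, outputs a circuit computing $f$ in time polynomial in $n$.
\end{definition}
Such an algorithm also yields a polynomial-time PAC algorithm with membership queries, for an arbitrary distribution of examples \cite{Angluin}.

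Until Section~\ref{s:beyond}, $f$ is non-constant and is computed by a monotone read-twice formula $\Phi$. This is a rooted binary tree whose internal nodes ({\em gates}) are labelled $\wedge$ or $\vee$ and whose leaves are labelled by variables, which we identify with their indices $i\in[n]$. Replacing a single occurrence $x_i$ by $x_i\vee x_i$, we assume that each variable that occurs labels exactly two leaves. Then $\Phi$ has fewer than $4n$ nodes. A node is {\em below} $v$ if it belongs to the subtree rooted at $v$; in particular, $v$ is below itself.

There are two players, $b\in\{0,1\}$, and we write $\ob:=1-b$. Player 1 {\em owns} the $\vee$ gates and player 0 owns the $\wedge$ gates. The {\em home} of a variable is the lowest common ancestor of its two leaves. A variable is owned by the owner of its home. A leaf is owned by the player who does {\em not} own its variable.

\begin{definition}[$b$-tree]
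A $b$-tree is a set $T$ of nodes that contains the root, is closed under taking parents, contains exactly one child of each of its gates owned by $b$, and contains both children of each of its other gates. The set of variables labelling the leaves in $T$ is denoted $\var T$.
\end{definition}

All polynomials are multilinear polynomials in $z_1,\dots,z_n$ over $\F$, with products reduced by $z_i^2=z_i$. We write $p(T)$ for the value of $p$ at the indicator vector of $\var T$. Thus $z_i(T)=1$ says that $T$ contains a leaf of $i$, without saying which one. We write $q\le p$ if $q(z)=1$ implies $p(z)=1$ for every $z\in\{0,1\}^n$.

\begin{lemma}\label{l:basic}
\begin{itemize}
\item[(i)] $f(x)=b$ if and only if there is a $b$-tree $T$ with $x_i=b$ for all $i\in\var T$.
\item[(ii)] If a $0$-tree and a $1$-tree both contain $v$, then they share exactly one leaf below $v$.
\item[(iii)] If the home of $i$ is below $r$, then every $b$-tree $T$ with $z_i(T)=1$ contains $r$, for either $b$.
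\item[(iv)] Let $i$ be owned by $b$ and have exactly one leaf $\ell$ below $r$. For every $b$-tree $T$ containing $r$, we have $z_i(T)=1$ if and only if $\ell\in T$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement (i) follows by induction on the formula. For (ii), at a gate common to the two trees one of them contains one child and the other contains both, so exactly one child is common. Statement (iii) holds because $T$ is closed under taking parents. In (iv), the home of $i$ is a proper ancestor of $r$ and is owned by $b$. So $T$ contains only that child of the home which lies on the way to $r$, and does not contain the other leaf of $i$.
\end{proof}

\section{Known formula}\label{s:known}
In this section nothing is learned. Each player $b$ holds a $b$-tree $T_b$, and by Lemma~\ref{l:basic}(ii) the players can walk from the root to a common leaf. The learner, however, will see only the sets $\var T_b$, and will be able to handle only polynomials of constant degree. So we need a version of the walk in which everything remembered about $T_b$ is a single equation $p_b(T_b)=1$ of constant degree. The price is that up to four branches are followed at once.

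Say that a polynomial $p$ {\em leads from $r$ to $v$} for player $b$ if every $b$-tree $T$ with $r\in T$ and $p(T)=1$ contains $v$. If $r$ is the root, say that $p$ {\em certifies} $v$ for $b$.

\begin{definition}[Position]
A position consists of a non-empty set of nodes, called tips, none of which is below another, and of polynomials called $0$-labels and $1$-labels. The lowest common ancestor of two distinct tips is called a fork. The requirements are as follows.
\begin{itemize}
\item[(P1)] No tip is below two forks that have the same owner.
\item[(P2)] Each fork $g$ owned by $b$ has a $b$-label $a_g$, of degree at most $2$, that certifies $g$ for $b$.
\item[(P3)] For each tip $v$ and each player $b$ there are a node $r_b(v)$ on the path from the root to $v$, and a $b$-label $\lambda_b(v)$, of degree at most $1$, that leads from $r_b(v)$ to $v$ for $b$. If $v$ is below a fork owned by $b$, then $r_b(v)$ is a child of this fork. Otherwise there is a further $b$-label $a_b(v)$, of degree at most $4$, that certifies $r_b(v)$ for $b$.
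\end{itemize}
There are no other labels. The product of all $b$-labels is denoted $p_b$. The size of the position is the number of nodes that are below its tips.
\end{definition}

The {\em initial position} has the root as its only tip, and all its labels equal to~1. Its size is less than $4n$.

\begin{lemma}\label{l:leader}
In every position $p_0$ and $p_1$ have degree at most $10$. Moreover, there is a player $b$, called the leader, such that every $b$-tree $T$ with $p_b(T)=1$ contains a tip owned by $b$.
\end{lemma}
\begin{proof}
If there is no fork, then $\deg p_b\le4+1$. Otherwise let $g$ be the top fork. By (P1), below each child of $g$ there is either a single tip, or exactly two tips whose fork is owned by the opponent of the owner of $g$. If $b$ owns $g$, then $\deg p_b\le 2+4\cdot1$. If not, each child of $g$ contributes at most $\max(4+1,\,2+2\cdot 1)=5$.

Suppose there is no leader. Then for each $b$ there is a $b$-tree $T_b$ that has $p_b(T_b)=1$ and contains no tip owned by $b$. Select a tip as follows. Start with all the tips. While at least two remain, let $g$ be their lowest common ancestor and let $b$ be its owner. By (P2), $T_b$ contains $g$, and hence exactly one child of $g$; keep only the tips below this child. Eventually a single tip $v$ remains.

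Every fork above $v$ has been met in this process, since it is the lowest common ancestor of $v$ and some discarded tip. It follows that $r_b(v)\in T_b$ for both $b$: by the choice of the child if $v$ is below a fork owned by $b$, and because of the label $a_b(v)$ otherwise. The label $\lambda_b(v)$ now gives $v\in T_b$ for both $b$. One of the players owns $v$, which is a contradiction.
\end{proof}

The next lemma says that the leader can always make a move.

\begin{lemma}\label{l:move}
Consider a position with polynomials $p_0,p_1$, and a $b$-tree $T$ that has $p_b(T)=1$ and contains a tip owned by $b$. There is a sum $L$, possibly empty, of variables $z_i$ with $i\in\var T$, such that the polynomial
$$q:=(1+L)\,p_\ob$$
satisfies one of the following:
\begin{itemize}
\item[(a)] $q$ vanishes on all $\ob$-trees;
\item[(b)] there is a position of smaller size whose polynomials satisfy $p'_b(T)=1$ and $q\le p'_\ob$.
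\end{itemize}
\end{lemma}
\begin{proof}
We first describe an operation that will be used twice. Let $g$ be a fork owned by player $c$, let $u$ be a child of $g$, and let $a$ be a polynomial of degree at most 4 that certifies $u$ for $c$. To {\em resolve $g$ in favour of $u$ using $a$}, delete the tips below the other child of $g$. The forks that disappear are $g$ and those below that other child. Delete the labels of the deleted tips and forks. By (P1), a tip $w$ below $u$ is no longer below any fork owned by $c$. It has $r_c(w)=u$, and we give it the label $a_c(w):=a$. The result is a position of smaller size, whose only new label is $a$.

Now let $v\in T$ be a tip owned by $b$, and let $Y$ be the set of variables labelling the leaves of $T$ below $v$.

\smallskip\noindent{\em Case 1: each variable in $Y$ is owned by $\ob$ and has exactly one leaf below $v$.} Note that this is the case whenever $v$ is a leaf. Put $L:=\sum_{i\in Y}z_i$. If a $\ob$-tree $T'$ contains $v$, then by Lemma~\ref{l:basic}(iv) the sum $L(T')$ counts the leaves below $v$ common to $T$ and $T'$. So $L(T')=1$ by Lemma~\ref{l:basic}(ii). Consequently,
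\begin{equation}\label{eq:excl}
(1+L)\,\lambda_\ob(v)\ \text{ vanishes on every $\ob$-tree that contains } r_\ob(v).
\end{equation}
If $v$ is not below a fork owned by $\ob$, then the label $a_\ob(v)$ certifies $r_\ob(v)$, and \eqref{eq:excl} gives (a). Otherwise let $g$ be that fork. One of its children is $r_\ob(v)$; call the other $u$. By (P2) and \eqref{eq:excl}, the polynomial
$$a:=a_g\,(1+L)\,\lambda_\ob(v)$$
certifies $u$ for $\ob$, and its degree is at most 4. Resolve $g$ in favour of $u$ using $a$. All $b$-labels of the new position are old ones, so $p'_b(T)=1$. Where $q=1$, the polynomial $a$ and all the old $\ob$-labels equal 1, so $q\le p'_\ob$. This gives (b).

\smallskip
If Case 1 does not apply, then $v$ is a gate, and some $i\in Y$ either is owned by $b$ or has both its leaves below $v$. Fix such an $i$, and write $r:=r_b(v)$. In the remaining cases we take $L:=0$, so that $q=p_\ob$. We shall use the fact that a $\ob$-tree containing $v$ contains both children of $v$. In particular, $\lambda_\ob(v)$ leads from $r_\ob(v)$ to either child.

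\smallskip\noindent{\em Case 2: the home of $i$ is not below $r$.} Then $i$ has exactly one leaf $\ell$ below $r$, and so, by its choice, $i$ is owned by $b$. The leaf $\ell$ belongs to $T$ and is below a child $u$ of $v$. By Lemma~\ref{l:basic}(iv), $z_i$ leads from $r$ to $u$ for $b$. Replace the tip $v$ by $u$, put $\lambda_b(u):=z_i$, and let $u$ inherit all the other data of $v$. The forks do not change.

\smallskip\noindent{\em Case 3: the home of $i$ is below $r$, and $v$ is below a fork $g$ owned by $b$.} Then $r$ is a child of $g$, and $z_i$ certifies $r$ by Lemma~\ref{l:basic}(iii). Resolve $g$ in favour of $r$ using $z_i$.

\smallskip\noindent{\em Case 4: the home of $i$ is below $r$, and $v$ is not below a fork owned by $b$.} Again $z_i$ certifies $r$, so $z_i\lambda_b(v)$ certifies $v$ for $b$ and has degree at most 2. Replace the tip $v$ by its two children. Then $v$ becomes a fork, (P1) still holds, and we put $a_v:=z_i\lambda_b(v)$. Each child $u$ gets $r_b(u):=u$ and $\lambda_b(u):=1$, and inherits from $v$ the data of player $\ob$.

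\smallskip
In each of Cases 2--4 the size decreases. Every $b$-label equals 1 on $T$, since $z_i(T)=1$. Every $\ob$-label is a copy of an old one, so that $p_\ob\le p'_\ob$. Thus (b) holds.
\end{proof}

\section{Unknown formula}\label{s:unknown}
We now turn to learning. The algorithm makes no reference to positions, homes or owners; these appear only in its analysis.

\noindent{\bf Witnesses.} Given $x$ with $f(x)=b$, the function Witness (see Algorithm~\ref{alg:1}) uses at most $n$ membership queries to find a minimal set $S\subset\{i:x_i=b\}$ such that setting the variables of $S$ to $b$ forces $f$ to equal $b$. This is a minterm if $b=1$ and a maxterm if $b=0$. By Lemma~\ref{l:basic}(i), $S$ contains $\var T$ for some $b$-tree $T$, and $\var T$ itself forces the value $b$. By minimality,
\begin{equation}\label{eq:wit}
S=\var T\quad\text{for some $b$-tree $T$.}
\end{equation}

\noindent{\bf Linearization.} Let $N=O(n^{11})$ be the number of sets $A\subset[n]$ with $|A|\le11$, and index the coordinates of $\F^N$ by these sets. For $S\subset[n]$ define $\hat S\in\F^N$ by $\hat S_A=1$ if and only if $A\subset S$. A polynomial $p=\sum_Ac_A\prod_{i\in A}z_i$ of degree at most 11 acts on $\F^N$ as the linear functional $p(u):=\sum_Ac_Au_A$. If $S=\var T$, then $p(\hat S)=p(T)$.

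\noindent{\bf The hypothesis.} The algorithm maintains subspaces $U_0,U_1\subset\F^N$, spanned by witnesses, and subspaces $V_1,\dots,V_{16n}\subset\F^N\otimes\F^N$. On an input $x$, player $b$ starts with the space
$$W^0_b(x):=\{u\in U_b:\ u_A=0\text{ whenever $A$ contains some $i$ with }x_i\ne b\}.$$
There follow stages $t=1,\dots,16n$. Stage $t$ belongs to the player $b=t\bmod2$, and sets
\begin{equation}\label{eq:stage}
\begin{aligned}
W^t_b(x)&:=\{u\in W^{t-1}_b(x):\ u\otimes w\in V_t\text{ for all }w\in W^{t-1}_\ob(x)\},\\
W^t_\ob(x)&:=W^{t-1}_\ob(x).
\end{aligned}
\end{equation}
The hypothesis is
\begin{equation}\label{eq:hyp}
h(x)=1\quad\text{if and only if}\quad u_\varnothing=1\text{ for some }u\in W_1^{16n}(x).
\end{equation}
All these sets are subspaces, and their bases can be found by Gaussian elimination. Therefore a circuit for $h$ can be constructed in time polynomial in $n$.

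The algorithm treats a counterexample as evidence that its witness should have survived. If the witness was absent from the start, it is added. Otherwise the stage that removed it is relaxed.

\begin{algorithm}[h]
\caption{DUEL: learn a monotone read-twice formula}
\label{alg:1}
\begin{algorithmic}
\STATE INPUT: $n$, and membership and equivalence queries to $f$.
\IF{$f(0^n)=f(1^n)$}
\STATE Output this constant and stop
\ENDIF
\STATE Initialize: $U_0,U_1,V_1,\dots,V_{16n}:=\{0\}$
\WHILE{the equivalence query with $h$ of \eqref{eq:hyp} returns a counterexample $x$}
\STATE $b:=1-h(x)$; \ $S:=\text{Witness}(x,b)$
\IF{$\hat S\notin U_b$}
\STATE $U_b:=U_b+\spn\{\hat S\}$
\ELSE
\STATE $t:=$ the least index with $\hat S\notin W^t_b(x)$ (abort if there is none)
\STATE $V_t:=V_t+\{\hat S\otimes w:\ w\in W^{t-1}_\ob(x)\}$
\ENDIF
\ENDWHILE
\STATE Output: $h$
\STATE {\bf Function Witness}$(x,b)$
\STATE $S:=\{i:x_i=b\}$
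\FOR{each $i$ with $x_i=b$}
\IF{$f=b$ at the point that equals $b$ on $S\setminus\{i\}$ and $\ob$ elsewhere}
\STATE remove $i$ from $S$
\ENDIF
\ENDFOR
\STATE Return($S$)
\STATE {\bf END function}
\end{algorithmic}
\end{algorithm}

Observe that if the witness satisfies $\hat S\in U_b$, then $\hat S\in W^0_b(x)$. Hence the index $t$ selected by the algorithm is positive, stage $t$ belongs to player $b$, and $\hat S\in W_b^{t-1}(x)$.

\begin{theorem}\label{th:main}
The algorithm DUEL exactly learns monotone read-twice formulas in deterministic polynomial time. It makes $O(n^{23})$ equivalence queries and $O(n^{24})$ membership queries.
\end{theorem}

Fix a run of the algorithm. Call a pair $(q_0,q_1)$ of polynomials of degree at most 11 {\em settled at stage $t$} if, at every moment of the run and for every input $x$, either $q_0$ vanishes on $W_0^t(x)$ or $q_1$ vanishes on $W^t_1(x)$. Since the spaces $W^t_b(x)$ decrease with $t$, such a pair is also settled at all later stages. Our aim is to show that $(1,1)$ is settled at the last stage. The following lemma describes what one stage achieves.

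\begin{lemma}\label{l:stage}
Let stage $t\ge1$ belong to player $b$, and let $q_0,q_1$ have degree at most $11$. Suppose that for every $b$-tree $T$ with $q_b(T)=1$ there is a pair $(q'_0,q'_1)$, settled at stage $t-1$, such that $q'_b(T)=1$ and every monomial of $q_\ob-q'_\ob$ contains some $z_i$ with $i\in\var T$. Then $(q_0,q_1)$ is settled at stage~$t$.
\end{lemma}
\begin{proof}
Let $\beta$ be the linear functional on $\F^N\otimes\F^N$ given by $\beta(u\otimes w)=q_b(u)q_\ob(w)$. We first show that $\beta$ vanishes on every vector that is ever added to $V_t$.

Such a vector is $\hat S\otimes w$, where $S$ is the witness of some $x$ with $f(x)=b$, and where, just before the update, $\hat S\in W^{t-1}_b(x)$ and $w\in W^{t-1}_\ob(x)$. By \eqref{eq:wit}, $S=\var T$ for a $b$-tree $T$. If $q_b(T)=0$ there is nothing to prove. Otherwise take the pair $(q'_0,q'_1)$ provided for $T$. As $q'_b(\hat S)=1$, the functional $q'_b$ does not vanish on $W^{t-1}_b(x)$. The pair is settled, so $q'_\ob(w)=0$. Furthermore, $x_i=b$ for all $i\in\var T$ and $w\in W^0_\ob(x)$, so every monomial of $q_\ob-q'_\ob$ vanishes at $w$. Thus $q_\ob(w)=0$, as required.

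Hence $\beta$ vanishes on $V_t$ throughout the run. By \eqref{eq:stage}, at every moment and for every input $x$, we have $q_b(u)q_\ob(w)=0$ for all $u\in W^t_b(x)$ and $w\in W^t_\ob(x)$. So one of the two factors vanishes on the whole of its space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We prove the following claim by induction on $s=0,\dots,4n$.

{\em If a position has size at most $s$ and polynomials $p_0,p_1$, then every pair $(q_0,q_1)$ of degree at most $11$ with $q_0\le p_0$ and $q_1\le p_1$ is settled at stage $4s$.}

There are no positions of size 0. Let $s\ge1$, and take a position of size at most $s$. Let $b$ be its leader, and let $t\in\{4s-3,4s-2\}$ be the stage that belongs to $b$.

First we apply Lemma~\ref{l:stage} to $(p_0,p_1)$ at stage $t$. Let $T$ be a $b$-tree with $p_b(T)=1$. By Lemma~\ref{l:leader} it contains a tip owned by $b$, so Lemma~\ref{l:move} provides $L$ and $q=(1+L)p_\ob$, with $\deg q\le11$. Put $q'_\ob:=q$. Every monomial of $p_\ob-q=Lp_\ob$ contains some $z_i$ with $i\in\var T$. It remains to choose $q'_b$.
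\begin{itemize}
\item In case (a) of Lemma~\ref{l:move}, put $q'_b:=1$. By \eqref{eq:wit}, $q$ always vanishes on $U_\ob$, so $(q'_0,q'_1)$ is settled at stage 0.
\item In case (b), put $q'_b:=p'_b$. By the induction hypothesis, $(q'_0,q'_1)$ is settled at stage $4(s-1)\le t-1$.
\end{itemize}
In both cases $q'_b(T)=1$. Thus $(p_0,p_1)$ is settled at stage $t$, and hence at stage $4s-2$.

Now let $q_0\le p_0$ and $q_1\le p_1$ have degree at most 11. Stage $4s-1$ belongs to player 1. Lemma~\ref{l:stage}, with the pair $(p_0,p_1)$ used for every $T$, shows that $(p_0,q_1)$ is settled at this stage. Stage $4s$ belongs to player 0. The same lemma, with the pair $(p_0,q_1)$ used for every $T$, shows that $(q_0,q_1)$ is settled at stage $4s$. The claim is proved.

Applied to the initial position, the claim says that $(1,1)$ is settled at stage $16n$. The polynomial 1 acts as $u\mapsto u_\varnothing$. Therefore the spaces $W_0^{16n}(x)$ and $W_1^{16n}(x)$ never both contain a vector with $u_\varnothing=1$.

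Consider a counterexample $x$ with $f(x)=b$ and witness $S$. We have $\hat S_\varnothing=1$. If $\hat S$ belonged to $W_b^{16n}(x)$, then $h(x)$ would equal $b$: by \eqref{eq:hyp} if $b=1$, and by the previous paragraph if $b=0$. So $\hat S\notin W_b^{16n}(x)$, and the algorithm never aborts.

If $\hat S\notin U_b$, the dimension of $U_b$ increases. Otherwise $\hat S$ is removed at the selected stage $t$. This means that $\hat S\otimes w\notin V_t$ for some $w\in W_\ob^{t-1}(x)$, and so the dimension of $V_t$ increases. Consequently, there are at most $2N+16nN^2=O(n^{23})$ counterexamples. Each is processed in polynomial time with at most $n$ membership queries, and when the loop ends we have $h=f$.
\end{proof}

\begin{remark}[\bf Many positions, few stages]
There may be exponentially many positions, since the sums $L$ depend on the trees. This does no harm. Each position imposes linear constraints on a few of the spaces $V_t$, and a span of witnessed vectors satisfies all such constraints at once. Only the degrees and the sizes of the positions enter the bound.
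\end{remark}

\begin{remark}[\bf Necessity of equivalence queries]
Monotone read-once formulas can be learned from membership queries alone \cite{AHK}. For read-twice formulas this is impossible, by an example of Angluin \cite{Angluin}. Add to $\bigvee_{i\le k}(x_i\wedge y_i)$ one hidden term containing one variable from each pair. There are $2^k$ such formulas, and each query can be answered so as to eliminate at most one of them.
\end{remark}

\section{Beyond monotone formulas}\label{s:beyond}
\subsection{Unate functions}
A function is {\em unate} if in each variable it is either non-decreasing or non-increasing. Below, neither the directions are given to the learner, nor is the formula required to use each variable with only one sign.

\begin{theorem}\label{th:unate}
The unate functions that have a read-twice formula over $\{\wedge,\vee,\neg\}$ are exactly learnable in deterministic polynomial time.
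\end{theorem}
\begin{proof}
First we show that a monotone function $f$ with such a formula either is constant or has a monotone read-twice formula. Push the negations to the leaves, and treat the variables one at a time. If $x_i$ occurs only negated, then $f$ is both non-increasing and non-decreasing in $x_i$, so $x_i$ can be replaced by a constant. Suppose it occurs with both signs. Fix the other variables, and let $\Phi(\alpha,\beta)$ be the output when the positive leaf has the value $\alpha$ and the negative leaf has the value $\beta$. Since $f$ is monotone, $\Phi(0,1)\le\Phi(1,0)$. The output is a monotone function of the gate at which the two leaves meet, and each child of this gate is a monotone function of one of $\alpha,\beta$. Hence, if the gate is $\wedge$, then
$$\Phi(0,0)=\Phi(1,0)\wedge\Phi(0,1)=\Phi(0,1),$$
and the negative leaf can be replaced by 0. If it is $\vee$, then $\Phi(1,1)=\Phi(1,0)\vee\Phi(0,1)=\Phi(1,0)$, and the negative leaf can be replaced by 1. Finally, the constants are eliminated.

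The directions are found by a standard device (cf.\ \cite{BHL}). Maintain a set $R$, initially empty, of variables whose direction is known. Let $g(x)$ be the value of $f$ at the point obtained from $x$ by setting the variables outside $R$ to 0. After negating the decreasing variables of $R$, the function $g$ is monotone, and by the above Theorem~\ref{th:main} applies to it. Run DUEL on $g$, submitting its hypotheses as equivalence queries to $f$, and stop if one is accepted. (If DUEL finds $g$ to be constant, submit this constant.)

If a counterexample $x$ has $g(x)=f(x)$, pass it to DUEL. Otherwise set the variables outside $R$ to 0 one at a time, querying $f$ after each step. Some step changes the value, which reveals the direction of a new variable. Add this variable to $R$ and restart. There are at most $n$ restarts.
\end{proof}

\subsection{Impossibility results}
Call a class {\em as hard as formulas} if a polynomial-time PAC algorithm with membership queries for it, with arbitrary circuits as hypotheses, yields such an algorithm for all formulas over $\{\wedge,\vee,\neg\}$, polynomial in their size. Angluin and Kharitonov \cite{AK} proved that there is no algorithm of the latter kind, assuming the intractability of any one of three problems: inverting RSA, testing quadratic residuosity modulo a composite, or factoring Blum integers. Under any of these assumptions, a class that is as hard as formulas is not exactly learnable in polynomial time either.

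In both reductions, $\psi$ is an unknown formula in $x_1,\dots,x_k$ with at most $s$ leaves, $s\ge2$, and with its negations at the leaves. The first reduction is a monotone form of the read-thrice reduction of \cite{AK}. It is included to show that Theorem~\ref{th:main} is sharp.

\begin{proposition}\label{th:three}
Monotone read-thrice formulas are as hard as formulas.
\end{proposition}
\begin{proof}
Use variables $y_{i,c,j}$, with $i\in[k]$, $c\in\{0,1\}$ and $j\in[s]$, and encode $x$ by setting $y_{i,c,j}=1$ if and only if $x_i=c$. If the $j$th leaf of $\psi$ is the literal saying that $x_i=c$, replace it by $y_{i,c,j}$. This gives a monotone read-once formula $\Psi$. Put
$$G:=\bigwedge_i\Big(\bigwedge_jy_{i,0,j}\vee\bigwedge_jy_{i,1,j}\Big),\qquad
H:=\bigvee_i\Big(\Big(\bigvee_jy_{i,0,j}\Big)\wedge\Big(\bigvee_jy_{i,1,j}\Big)\Big).$$
The formula $(\Psi\wedge G)\vee H$ is monotone and read-thrice. If $H(y)=1$ or $G(y)=0$, its value does not depend on $\psi$. Otherwise $y$ encodes some $x$, and the value is $\psi(x)$. So we can simulate membership queries to it, run the learner on encoded examples, and compose the resulting hypothesis with the encoding.
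\end{proof}

With parity gates one occurrence can be saved. The copies of a variable are compared only within blocks, and the blocks are hidden from the learner.

\begin{theorem}\label{th:xor}
Conjunctions of two read-once formulas over $\{\wedge,\vee,\oplus,\neg\}$ are as hard as formulas. In particular, so are read-twice formulas over this basis.
\end{theorem}
\begin{proof}
For each $i\in[k]$ take a set $B_i$ of $sm$ new variables, where $m\ge2$ is chosen below. Encode $x$ by giving all the variables of $B_i$ the value $x_i$. Let $F(y):=\psi(x)$ if $y$ encodes $x$, and $F(y):=0$ if $y$ is not an encoding.

Order each $B_i$ uniformly at random, and cut it into consecutive blocks $B_{i,1},\dots,B_{i,s}$ of length $m$. If the $j$th leaf of $\psi$ reads $x_i$, let it read the first variable of $B_{i,j}$ instead. This gives a read-once formula $\Psi$. Let $f$ be the conjunction of $\Psi$ and of the equalities $\neg(y_t\oplus y_{t+1})$, $1\le t<m$, for each block $(y_1,\dots,y_m)$. The equalities with odd $t$ form one read-once formula. Those with even $t$, together with $\Psi$, form another.

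The functions $f$ and $F$ agree on all encodings. Fix a point $y$ that is not an encoding, and a set $B_i$ on which it is not constant. For $f(y)\ne F(y)$ it is necessary that the ones of $y$ in $B_i$ form a union of blocks. Their number must then be $jm$ with $1\le j\le s-1$. Since $\binom{sm}{jm}\ge\binom sj^m$, the probability of this event is
$$\binom sj\Big/\binom{sm}{jm}\le\binom sj^{1-m}\le2^{1-m}.$$

Suppose that a learner for the class in question achieves error $\varepsilon$ with probability at least $9/10$, within a time bound $\tau$ polynomial in $ksm/\varepsilon$. Choose $m=O(\log(ks/\varepsilon))$ so that $\tau2^{1-m}\le1/10$. Run the learner for at most $\tau$ steps on encoded examples, answering its queries according to $F$. This run does not depend on the blocks. Whatever its examples and random bits are, it coincides with the run on the target $f$ with probability at least $9/10$ over the blocks. Hence, with probability at least $4/5$, its hypothesis composed with the encoding has error at most $\varepsilon$ with respect to $\psi$. The confidence can be increased by repetition and validation, as usual.
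\end{proof}

\section{Generalizations, future work}\label{s:ext}
Under the assumptions of \cite{AK}, the largest number of occurrences per variable that allows learning with queries is thus two for the monotone basis and one for the full binary basis. Some questions that remain are listed here.

\noindent{\bf Negations.} The main one concerns non-unate read-twice formulas over $\{\wedge,\vee,\neg\}$. Our argument breaks at the function Witness. Flipping a variable that occurs with both signs switches one leaf off and another on, so a minimal set of literals that forces the output need not come from a single tree, and \eqref{eq:wit} fails. The reduction of Theorem~\ref{th:xor} does not apply either, since writing a parity over $\{\wedge,\vee,\neg\}$ doubles the occurrences of its arguments.

\noindent{\bf Proper learning.} The output of DUEL is a general circuit. We do not know whether a learner can find a read-twice formula, or any formula of polynomial size, in polynomial time.

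\noindent{\bf Other gates.} Gates such as the majority of three inputs are not covered. With them a 0-tree and a 1-tree may share several leaves, so that equation~\eqref{eq:excl} would have to be replaced by something else.

\noindent{\bf Complexity.} No attempt has been made to optimize the degree 11, which determines the exponent in Theorem~\ref{th:main}. It comes from storing all low-degree monomials, of which each position uses very few. Reducing the degree, or discovering the useful monomials adaptively, would be the first step towards a practical algorithm.

\end{document}
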